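# Explaining Negative Query Answers When Functional Roles Can Be Specialized

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing answer to a query over an ontology can be explained by a set of assertions whose addition to the data preserves consistency and yields the answer. The assertions must use a given signature and may mention fresh individuals. This form of abduction has been analyzed for *DL-Lite*$_\mathcal{A}$, where functional roles may not have subroles. We ask how much of that restriction is needed for explanation.

Dropping the restriction leaves query answering decidable. We show that it makes the existence of an explanation undecidable, even for a fixed TBox, a fixed instance query, and a signature of two roles. We locate the boundary using the *width* of a TBox, the largest number of functional or inverse functional super-roles of a single role. With restricted signatures, existence, relevance, and necessity are undecidable at width two. At width one, which properly includes *DL-Lite*$_\mathcal{A}$, they are PSpace-complete under the unique name assumption, for arbitrary and subset minimal explanations and for both instance queries and unions of conjunctive queries. Existence is also undecidable for $\mathcal{EL}_\bot$ with two functional roles, a logic whose query emptiness problem is decidable.

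## 1. Introduction

Ontology-based data access systems answer queries by combining stored facts with a TBox. When an expected tuple is not returned, the user needs to know what is missing. Calvanese, Ortiz, Šimkus, and Stefanoni (2013) formalized this as abduction: an *explanation* is a finite set of assertions over a signature $\Sigma$ whose addition keeps the ontology consistent and makes the tuple a certain answer. They studied the resulting decision problems for *DL-Lite*$_\mathcal{A}$, where all of them lie within the second level of the polynomial hierarchy.

*DL-Lite*$_\mathcal{A}$ has both role inclusions and functionality assertions, but a functional role may not be specialized. One cannot say, for example, that every employee reports to at most one person and that being coached by someone is a way of reporting to them. The price of dropping this restriction is known for deductive reasoning: consistency becomes ExpTime-complete, and instance checking becomes PTime-complete in data complexity (Artale, Calvanese, Kontchakov, & Zakharyaschev, 2009). Its price for explanation does not seem to have been considered.

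Existing results suggest that the price should be moderate. Existence of an explanation generalizes query non-emptiness, which asks whether some consistent $\Sigma$-ABox gives the query an answer. The two problems have the same complexity for instance queries in $\mathcal{EL}$, $\mathcal{EL}_\bot$, and $\mathcal{ALCI}$, and both are undecidable for $\mathcal{ALCF}$ (Baader, Bienvenu, Lutz, & Wolter, 2016; Koopmann, 2021). Moreover, query emptiness is decidable for Horn-$\mathcal{ALCIF}$ (Baader et al., 2016), so functionality appears harmless in the absence of disjunction.

We show that it is not harmless, and we determine how far the restriction can be relaxed in terms of the *width* of a TBox, introduced in Section 3. In Section 4, we prove PSpace-completeness for width one. Query rewriting is unavailable there, and we show instead that explanations can be taken to consist of polynomially many paths. In Section 5, we prove undecidability for width two. This holds when only the ABox varies, and also when the TBox varies and the ABox is a single assertion. The same proof takes the known undecidability result from $\mathcal{ALCF}$ down to $\mathcal{EL}_\bot$ with functional roles, and thereby separates abduction from query emptiness. Table 1.1 summarizes the results.

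| Problem | *DL-Lite*$_\mathcal{A}$ (instance queries / UCQs) | Width $\le 1$ | Width $\le 2$, or unbounded |
|---|---|---|---|
| EXIST, REL | NL / NP | PSpace | $\Sigma^0_1$ |
| NEC, $\subseteq$-NEC | NL / coNP | PSpace | $\Pi^0_1$ |
| $\subseteq$-REL | NL / $\Sigma_2^{\mathsf P}$ | PSpace | $\Sigma^0_1$ |
| $\le$-REL | NL / $\mathsf P^{\mathsf{NP}}_\parallel$ | decidable | $\Sigma^0_1$ |
| $\le$-NEC | NL / $\mathsf P^{\mathsf{NP}}_\parallel$ | decidable | $\Pi^0_1$ |

Table 1.1: Combined complexity with restricted signatures and unique names. Complexity classes denote completeness results. The *DL-Lite*$_\mathcal{A}$ column is due to Calvanese et al. (2013). The other two columns hold for both query languages.

## 2. Preliminaries

We recall the ontology and query languages, and then the abduction problems.

### 2.1 Ontologies and Queries

A *role* is an atomic role $P$ or its inverse $P^-$, with $(P^-)^-=P$. A *concept* is an atomic concept $A$ or an expression $\exists R$ for a role $R$. A *DL-Lite*$^{\mathcal{HF}}$ TBox is a finite set of axioms
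$$C_1\sqsubseteq C_2,\qquad R_1\sqsubseteq R_2,\qquad C_1\sqsubseteq\neg C_2,\qquad R_1\sqsubseteq\neg R_2,\qquad(\mathsf{funct}\ R).$$
It is a *DL-Lite*$_\mathcal{A}$ TBox if, whenever it contains $(\mathsf{funct}\ P)$ or $(\mathsf{funct}\ P^-)$, it contains no axiom $R\sqsubseteq P$ or $R\sqsubseteq P^-$.

An ABox is a finite set of assertions $A(a)$ and $P(a,b)$. We regard $P^-(b,a)$ as another notation for $P(a,b)$. The semantics is the usual first-order one. We adopt the unique name assumption (UNA) unless stated otherwise. When we build a model, individuals that we do not mention are isolated elements belonging to no concept.

We consider conjunctive queries (CQs), their unions (UCQs), and instance queries, which consist of one atom $A(x)$. The set $\mathsf{cert}(q,\mathcal T,\mathcal A)$ contains the tuples of individuals that are answers to $q$ in every model of $\langle\mathcal T,\mathcal A\rangle$.

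### 2.2 Query Abduction Problems

**Definition 2.1** (Calvanese et al., 2013). A *query abduction problem* (QAP) is a tuple $\mathcal P=\langle\mathcal T,\mathcal A,q,\vec c,\Sigma\rangle$, where $\Sigma$ is a finite set of *abducible* predicates. An *explanation* for $\mathcal P$ is an ABox $\mathcal E$ over $\Sigma$ such that $\langle\mathcal T,\mathcal A\cup\mathcal E\rangle$ is consistent and $\vec c\in\mathsf{cert}(q,\mathcal T,\mathcal A\cup\mathcal E)$.

An explanation may use individuals that do not occur in $\mathcal P$. The problem EXIST asks whether $\mathcal P$ has an explanation. Given also an assertion $\alpha$ over $\Sigma$, REL asks whether $\alpha$ belongs to some explanation, and NEC whether it belongs to all of them. The prefixes $\subseteq$ and $\le$ restrict attention to subset minimal and cardinality minimal explanations, respectively. We use the following reductions.

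**Proposition 2.1** (Calvanese et al., 2013, Section 3.1). *Minimality does not affect EXIST, and $\subseteq$-NEC coincides with NEC. For an assertion $\varphi(\vec d)$ over $\Sigma$, the following hold.*

1. *It is relevant iff the QAP obtained by adding it to $\mathcal A$ has an explanation.*
2. *It is necessary iff the following QAP has no explanation: for fresh predicates $\varphi'$ and $\bar\varphi$, add $\varphi'\sqsubseteq\varphi$ and $\bar\varphi\sqsubseteq\neg\varphi'$ to $\mathcal T$, add $\bar\varphi(\vec d)$ to $\mathcal A$, and replace $\varphi$ by $\varphi'$ in $\Sigma$.*

We write $\Sigma^0_1$ for the class of recursively enumerable problems and $\Pi^0_1$ for the class of their complements.

**Proposition 2.2.** *For DL-Lite$^{\mathcal{HF}}$ and UCQs, it is decidable whether a given ABox is an explanation, a subset minimal one, or a cardinality minimal one. Hence all variants of EXIST and REL are in $\Sigma^0_1$, and all variants of NEC are in $\Pi^0_1$.*

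*Proof.* UCQ entailment is decidable in $\mathcal{SHIQ}$ (Glimm, Lutz, Horrocks, & Sattler, 2008). That logic expresses all our axioms except role disjointness, whose violations can be added to the query as further disjuncts. So consistency and certain answers are decidable. For minimality, only finitely many smaller ABoxes need to be inspected, up to renaming of fresh individuals. The remaining claims follow by enumerating ABoxes. ∎

## 3. Specializing Functional Roles

In this section, we define width and show what TBoxes of small width can express.

Let $\sqsubseteq^*$ be the least preorder on roles such that $R\sqsubseteq S\in\mathcal T$ implies $R\sqsubseteq^*S$ and $R^-\sqsubseteq^*S^-$. If $R\sqsubseteq^*S$, we call $S$ a *super-role* of $R$. A role $S$ is *functional* if $(\mathsf{funct}\ S)\in\mathcal T$, and *constrained* if $S$ or $S^-$ is functional.

**Definition 3.1.** The *width* of $\mathcal T$ is the maximum, over all roles $R$, of the number of constrained super-roles of $R$.

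In *DL-Lite*$_\mathcal{A}$, a constrained role is a super-role only of itself, so the width is at most one.

**Example 3.1.** The following TBox has width one but is not in *DL-Lite*$_\mathcal{A}$.
$$\begin{array}{ll}\mathsf{Trainee}\sqsubseteq\exists\mathsf{coachedBy}\qquad&\mathsf{coachedBy}\sqsubseteq\mathsf{reportsTo}\\ \exists\mathsf{coachedBy}^-\sqsubseteq\mathsf{Coach}&(\mathsf{funct}\ \mathsf{reportsTo})\end{array}$$
Let $\mathcal A=\{\mathsf{Trainee}(\mathit{Ida})\}$ and $\Sigma=\{\mathsf{reportsTo}\}$. Then $\{\mathsf{reportsTo}(\mathit{Ida},\mathit{Max})\}$ explains the missing answer $\mathit{Max}$ to $\mathsf{Coach}(x)$, although no $\Sigma$-ABox alone gives this query an answer. Making $\mathsf{coachedBy}$ also a subrole of a functional role $\mathsf{assessedBy}$ raises the width to two. ∎

In the example, an abduced edge carries information away from an individual of $\mathcal A$. Our lower bounds iterate this effect, and we describe them in an auxiliary language.

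**Definition 3.2.** A *rule* is an axiom $A_1\sqcap\dots\sqcap A_k\sqsubseteq\exists F.A_0$, where $k\ge1$, the $A_i$ are atomic concepts, and $F$ is an atomic role. A *rule TBox* consists of rules, disjointness axioms between atomic concepts, and $(\mathsf{funct}\ F)$ for each of its atomic roles. It is *coherent* if each of its atomic concepts is non-empty in some model.

For a rule TBox $\mathcal R$, let $\mathcal R^\dagger$ be obtained by replacing each rule with the axioms below. Here $V_0=F$, and $U_1,\dots,U_k,V_1,\dots,V_{k-1}$ are fresh for each rule.
$$\begin{array}{lll}A_i\sqsubseteq\exists U_i,&U_i\sqsubseteq V_{i-1}&\quad(1\le i\le k)\\ U_i\sqsubseteq V_i,&(\mathsf{funct}\ V_i)&\quad(1\le i<k)\\ \exists U_k^-\sqsubseteq A_0\end{array}$$
Then $\mathcal R^\dagger$ is a *DL-Lite*$^{\mathcal{HF}}$ TBox of width at most two. Its width is at most one if $k=1$ in every rule. The idea of simulating conjunction by shared functional super-roles is due to Artale et al. (2009). This variant avoids inverse functionality.

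**Proposition 3.1.** *Let $\mathcal R$ be a coherent rule TBox and $\mathcal B$ an ABox that does not mention the fresh roles. Then $\langle\mathcal R,\mathcal B\rangle$ is consistent iff $\langle\mathcal R^\dagger,\mathcal B\rangle$ is, and the two ontologies entail the same assertions $A(a)$.*

*Proof.* Consider a model of $\mathcal R^\dagger$ and an element $d$ satisfying the body of a rule. Let $e_i$ be a $U_i$-successor of $d$. Functionality of $V_i$ gives $e_i=e_{i+1}$. Since $e_1$ is an $F$-successor of $d$ and $e_k$ belongs to $A_0$, the rule holds.

Conversely, let $\mathcal I$ be a model of $\langle\mathcal R,\mathcal B\rangle$. By coherence, we can add disjoint models of $\mathcal R$ until all its atomic concepts are non-empty. Add one more element, belonging to no atomic concept, and use it as the value of each role of $\mathcal R$ wherever that role is undefined. The result is still a model, and its roles are total functions.

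For each rule, fix an element $z$ of $A_0$. Give each $d$ in $A_i$ exactly one $U_i$-successor: $F(d)$ if $d$ belongs to all of $A_1,\dots,A_i$, and $z$ otherwise. Interpret $V_i$ as $U_i\cup U_{i+1}$ for $1\le i<k$. The two roles agree on $A_i\cap A_{i+1}$, so $V_i$ is a partial function. Also, $U_1\subseteq F$, and the range of $U_k$ lies in $A_0$. We obtain a model of $\langle\mathcal R^\dagger,\mathcal B\rangle$ in which the elements of $\mathcal I$ belong to the same atomic concepts as before. ∎

## 4. Complexity for Width One

Throughout this section, $\mathcal P=\langle\mathcal T,\mathcal A,q,\vec c,\Sigma\rangle$ is a QAP whose TBox has width at most one. Concepts and roles range over the predicates of $\mathcal P$. An *extended* ABox may also contain assertions $\exists R(a)$.

### 4.1 Canonical Models

We first describe a canonical model in which each membership in a concept is derived along a single walk.

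The *label* $\ell(R)$ of a role $R$ is its functional super-role if it has one, and $R$ itself otherwise. By the bound on the width, this is well defined, and a label that has a functional super-role $F$ is equal to $F$. A label $L'$ *cancels* a label $L$ if $L'$ is functional and $L^-\sqsubseteq^*L'$.

For an extended ABox $\mathcal B$, write $\mathcal B\vdash R(a,b)$ if $S(a,b)\in\mathcal B$ for some $S\sqsubseteq^*R$. Call $\mathcal B$ *deterministic* if, for each individual $a$ and functional $F$, there is at most one $b$ with $\mathcal B\vdash F(a,b)$. Such a $b$ is the *named $F$-successor* of $a$; we use this term only for functional $F$. By the UNA, every ABox consistent with $\mathcal T$ is deterministic.

Let $\mathcal B$ be deterministic. Its *nodes* are the individuals and the *words* $aL_1\cdots L_n$, with $n\ge1$, such that the $L_i$ are labels, $a$ has no named $L_1$-successor, and no $L_{i+1}$ cancels $L_i$. Both $a$ and these words *start at* $a$. For a node $d$ and a label $L$, let
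$$d\cdot L=\begin{cases}b&\text{if $d$ is an individual with named $L$-successor $b$,}\\ d'&\text{if $d=d'L''$ and $L$ cancels $L''$,}\\ dL&\text{otherwise.}\end{cases}$$
We have
$$(d\cdot L)\cdot L'=d\quad\text{whenever $L'$ cancels $L$.}\tag{1}$$
In the first case this holds because $\mathcal B\vdash L'(b,d)$, and in the third it holds by definition. In the second, $L''\sqsubseteq^*L^-\sqsubseteq^*L'$, so $L''=L'$ and $d'\cdot L'=d$.

Let $\trianglelefteq$ be the least preorder on concepts that contains the positive concept inclusions of $\mathcal T$, contains $\exists R\trianglelefteq\exists S$ for $R\sqsubseteq^*S$, and satisfies
$$\text{if }\exists R^-\trianglelefteq\exists S\text{ and $\ell(S)$ cancels $\ell(R)$, then }\exists R\trianglelefteq\exists S^-.\tag{2}$$
It is computable in polynomial time. Moreover, $C\trianglelefteq D$ implies that $C\sqsubseteq D$ holds in every model of $\mathcal T$. Indeed, in the situation of (2), if $R(x,y)$ and $S(y,z)$ hold, then $x$ and $z$ are both $\ell(S)$-successors of $y$, so they coincide.

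The *initial pairs* are $(a,C)$ for $C(a)\in\mathcal B$, and $(a,\exists R)$ for $R(a,b)\in\mathcal B$. A *derivation* starts with an initial pair and proceeds by two kinds of steps:

- a *stationary step* from $(d,C)$ to $(d,D)$, where $C\trianglelefteq D$;
- a *move* from $(d,\exists R)$ to $(d\cdot\ell(R),\exists R^-)$, whose label is $\ell(R)$.

The *type* $\mathsf{tp}_{\mathcal B}(d)$ is the set of concepts $C$ such that $(d,C)$ is derivable.

The interpretation $\mathcal U_{\mathcal B}$ has as its domain the individuals and the words of non-empty type. An atomic concept holds at $d$ iff it belongs to $\mathsf{tp}_{\mathcal B}(d)$. A role $S$ holds on $(d,e)$ iff one of the following applies:

- (i) $\mathcal B\vdash S(d,e)$;
- (ii) $e=d\cdot\ell(R)$ for some $\exists R\in\mathsf{tp}_{\mathcal B}(d)$ with $R\sqsubseteq^*S$;
- (iii) $d=e\cdot\ell(R)$ for some $\exists R\in\mathsf{tp}_{\mathcal B}(e)$ with $R\sqsubseteq^*S^-$.

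**Proposition 4.1.** *Let $\mathcal B$ be deterministic. A concept $C$ holds at $d$ in $\mathcal U_{\mathcal B}$ iff $C\in\mathsf{tp}_{\mathcal B}(d)$. The interpretation $\mathcal U_{\mathcal B}$ satisfies $\mathcal B$ and all axioms of $\mathcal T$ except possibly the disjointness axioms. It maps homomorphically into every model of $\langle\mathcal T,\mathcal B\rangle$, including models that violate the UNA.*

*Proof.* If $\exists S\in\mathsf{tp}_{\mathcal B}(d)$, then $d\cdot\ell(S)$ is an $S$-successor of $d$. Conversely, each of (i)–(iii) makes $(d,\exists S)$ derivable. This proves the first claim, and satisfaction of $\mathcal B$ and of the positive inclusions follows.

Suppose that a functional role $F$ holds on $(d,e)$. We show that $e=d\cdot F$. In case (i), this is the definition. In case (ii), we have $\ell(R)=F$. In case (iii), $F^-$ is the only constrained super-role of $R$, so $\ell(R)$ is $R$ or $F^-$. Thus $F$ cancels $\ell(R)$, and (1) applies.

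Finally, let $\mathcal I$ be a model. Put $h(a)=a^{\mathcal I}$. If $h(d)$ is defined and has an $L$-successor, let $h(dL)$ be one. We show by induction on derivations that $C\in\mathsf{tp}_{\mathcal B}(d)$ implies that $h(d)$ is defined and lies in $C^{\mathcal I}$. Only moves need attention. Suppose that $h(d)$ has an $R$-successor, and let $L=\ell(R)$. In each case of the definition of $d\cdot L$, the element $h(d\cdot L)$ is defined and is an $L$-successor of $h(d)$. Since $L=R$ or $L$ is functional, it is also an $R$-successor. This completes the induction and shows that $h$ preserves roles. ∎

Thus a deterministic $\mathcal B$ is consistent with $\mathcal T$ iff $\mathcal U_{\mathcal B}$ satisfies the disjointness axioms. In that case, the certain answers are the answers in $\mathcal U_{\mathcal B}$.

**Lemma 4.2.** *A shortest derivation of a pair repeats no pair, and the label of a move in it never cancels the label of the preceding move. If it ends at an individual, it visits only individuals. Moreover, for each word $dL$,*
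$$\mathsf{tp}_{\mathcal B}(dL)=\{C\mid \exists R^-\trianglelefteq C\text{ for some }\exists R\in\mathsf{tp}_{\mathcal B}(d)\text{ with }\ell(R)=L\}.\tag{3}$$

*Proof.* Repetitions can be cut out. By (1) and (2), two cancelling moves, together with the stationary steps between them, can be replaced by one stationary step. The first move that shortens a word would cancel the preceding move, so no move shortens a word. The last two claims follow. ∎

For a finite set $K$ of individuals, let $\mathcal B[K]$ consist of the role assertions of $\mathcal B$ within $K$, together with all $C(a)$ such that $a\in K$ and $C\in\mathsf{tp}_{\mathcal B}(a)$. All these assertions are entailed by $\langle\mathcal T,\mathcal B\rangle$.

**Lemma 4.3.** *Each node $d$ of $\mathcal B$ that starts in $K$ is a node of $\mathcal B[K]$, and $\mathsf{tp}_{\mathcal B}(d)\subseteq\mathsf{tp}_{\mathcal B[K]}(d)$. Every role that holds between two such nodes in $\mathcal U_{\mathcal B}$ also holds between them in $\mathcal U_{\mathcal B[K]}$.*

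*Proof.* Removing role assertions destroys no node. The inclusion of types holds on $K$ by definition, and extends to words by (3). If $d$ and $d\cdot L$ both start in $K$, then $d\cdot L$ has the same value for $\mathcal B[K]$. Hence (i)–(iii) are preserved. ∎

An assignment $\tau$ of sets of concepts to individuals is *closed for* $\mathcal B$ if it contains the initial pairs and is closed under stationary steps and under moves between individuals. The assignment $\mathsf{tp}_{\mathcal B}$ is closed, and by Lemma 4.2 it is contained in every closed assignment.

**Corollary 4.4.**

1. *Let $\mathcal B$ be deterministic and $\tau$ closed for it. Suppose that, whenever $a$ and $b$ are equal or share an assertion, the role assertions of $\mathcal B$ within $\{a,b\}$, together with the concepts that $\tau$ assigns to $a$ and $b$, are consistent with $\mathcal T$. Then $\mathcal B$ is consistent with $\mathcal T$.*
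2. *For width at most one, consistency and UCQ answering over extended ABoxes are in PSpace.*

*Proof.* A violation of a disjointness axiom in $\mathcal U_{\mathcal B}$ concerns the type of one node or the roles between two adjacent nodes. These nodes start at individuals $a,b$ that are equal or share an assertion. By Lemma 4.3, $\mathcal B[\{a,b\}]$ is then inconsistent. This proves the first claim.

For the second, test determinism and compute the types of individuals by graph reachability. Consider a connected CQ with $r$ terms. A match either uses only nodes with at most $r$ labels, or lies within depth $r$ below a single word $e$. By (3), the part of $\mathcal U_{\mathcal B}$ below $e$ is determined by the type and last label of $e$. These can be found by guessing $e$ one label at a time. Thus matches of connected CQs, including violations of disjointness axioms, can be guessed in polynomial space. Components of a CQ are treated separately. ∎

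### 4.2 Thin Explanations

We next restrict the shape of explanations.

**Definition 4.1.** An ABox is *$n$-thin over* a set $K$ of individuals if $|K|\le n$, at most $n$ assertions link $K$ to individuals outside $K$, and those outside individuals can be listed as $u_1,u_2,\dots$ so that each assertion lies within $K$, within some $K\cup\{u_i\}$, or within some $\{u_{i-1},u_i\}$.

The proof below copies the walks that an explanation needs and then restores functionality by folding, in the manner of Stallings (1983).

**Proposition 4.5.** *There is a bound $n$, polynomial in the size of $\mathcal P$, with the following property. For every explanation $\mathcal E$ and assertion $\alpha$, there are an explanation $\mathcal E'$ and a set $K$, containing the individuals of $\mathcal P$ and $\alpha$, such that*

- *(a) $\mathcal E'$ is $n$-thin over $K$;*
- *(b) $\vec c\in\mathsf{cert}(q,\mathcal T,(\mathcal A\cup\mathcal E')[K])$;*
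- *(c) $\alpha\in\mathcal E'$ iff $\alpha\in\mathcal E$, and if $\mathcal E\setminus\{\alpha\}$ is not an explanation, then neither is $\mathcal E'\setminus\{\alpha\}$.*

*Proof.* Let $\mathcal B=\mathcal A\cup\mathcal E$, and fix a match in $\mathcal U_{\mathcal B}$ witnessing the answer $\vec c$. Let $K_0$ contain the individuals of $\mathcal P$ and $\alpha$, and those at which the nodes of the match start. By Lemma 4.3 and Proposition 4.1,
$$\vec c\in\mathsf{cert}(q,\mathcal T,\mathcal B[K_0]).\tag{4}$$
For each $a\in K_0$ and $C\in\mathsf{tp}_{\mathcal B}(a)$, fix a shortest derivation of $(a,C)$ and an assertion supplying its initial pair. Obtain $K_1$ from $K_0$ by adding the individuals of these assertions. With $\beta$ the number of concepts, $|K_1|\le(1+2\beta)|K_0|$.

An *excursion* is a segment of a chosen derivation whose moves pass through individuals $b_0,\dots,b_k$, where $k\ge2$, both $b_0$ and $b_k$ are in $K_1$, and $b_1,\dots,b_{k-1}$ are not. Its labels $F_1,\dots,F_k$ are functional, and $F_{i+1}\ne F_i^-$ by Lemma 4.2. Since no derivation repeats a pair, the number $m$ of excursions is at most $\beta^2|K_0||K_1|$.

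*Copying and folding.* Build a labelled multigraph $H$ on $K_1$ by adding, for each excursion, a path from $b_0$ to $b_k$ with fresh inner vertices and edge labels $F_1,\dots,F_k$. An $F$-edge from $x$ to $y$ is also read as an $F^-$-edge from $y$ to $x$. Let $h$ be the identity on $K_1$ and send the $i$-th inner vertex of each path to $b_i$. Every $F$-edge from $x$ to $y$ then satisfies $\mathcal B\vdash F(h(x),h(y))$.

While two distinct edges leave one vertex with the same functional label, identify these edges and their end vertices. Since $\mathcal B$ is deterministic, the end vertices have the same image under $h$, so $h$ remains well defined. As $h$ sends fresh vertices outside $K_1$, no member of $K_1$ is ever identified with another vertex.

Initially, the number of edges exceeds the number of vertices outside $K_1$ by $m$. Each fold removes one edge and at most one vertex, so the excess remains at most $m$. Every vertex outside $K_1$ retains degree at least two, counting a loop twice, because edges leave it with two different labels $F_i^-$ and $F_{i+1}$. Therefore
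$$\sum_{x\notin K_1}(\deg x-2)\le 2m,$$
and at most $2m$ vertices outside $K_1$ have degree above two. Add these to $K_1$ to obtain $K$. The degrees in $K$ sum to at most $2m+2|K\setminus K_1|\le6m$. The remaining vertices have degree two and are connected to $K$, so they induce a disjoint union of simple paths.

*The new explanation.* Let $\mathcal E'$ contain the assertions of $\mathcal E$ within $K_1$, and one assertion for each edge of the folded graph. For an $F$-edge from $x$ to $y$, this assertion is $S(x,y)$, where $S\sqsubseteq^*F$ and $S(h(x),h(y))\in\mathcal B$. The latter assertion mentions an individual outside $K_1$, so it belongs to $\mathcal E$ and uses an abducible predicate. Listing the vertices outside $K$ path by path proves (a).

Put $\mathcal B'=\mathcal A\cup\mathcal E'$. Then $h$ maps $\mathcal B'$ homomorphically into $\mathcal B$. To see that $\mathcal B'$ is deterministic, suppose that $\mathcal B'\vdash F(x,y)$ and $\mathcal B'\vdash F(x,y')$ for a functional $F$. Then $h(y)=h(y')$, which gives $y=y'$ if either belongs to $K_1$. Otherwise, both assertions come from edges of $H$. By width one, both edges have label $F$ when read from $x$, so $y=y'$ because $H$ is folded.

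Through $h$, a model of $\langle\mathcal T,\mathcal B\rangle$ becomes a model of $\langle\mathcal T,\mathcal B'\rangle$ that may violate the UNA. By Proposition 4.1, $\mathcal U_{\mathcal B'}$ maps into it and thus satisfies the disjointness axioms. Hence $\mathcal B'$ is consistent.

Each chosen derivation can be replayed in $\mathcal B'$, with its excursions following their copies. Hence $\mathcal B[K_0]\subseteq\mathcal B'[K]$. By (4), condition (b) holds and $\mathcal E'$ is an explanation.

Finally, $\mathcal E$ and $\mathcal E'$ agree within $K_1$, and $h$ maps $\mathcal A\cup(\mathcal E'\setminus\{\alpha\})$ into $\mathcal A\cup(\mathcal E\setminus\{\alpha\})$ while fixing the individuals of $\mathcal P$. The canonical model of the former ABox therefore maps into every model of the latter. This gives (c). ∎

### 4.3 Existence of Explanations

Algorithm 1 generates a thin explanation without storing it. We write $\mathcal B$ for $\mathcal A$ together with all assertions guessed so far.

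> **Algorithm 1** thinExplanation
>
> INPUT: a QAP $\mathcal P$ of width at most one, with the bound $n$ of Proposition 4.5.
> OUTPUT: "yes" on some run iff $\mathcal P$ has an explanation.
>
> 1. Guess a set $K$ of at most $n$ individuals containing those of $\mathcal P$, a $\Sigma$-ABox within $K$, and a set $\tau(a)$ of concepts for each $a\in K$. Run CHECK.
> 2. For $i=1,2,\dots$, stopping nondeterministically:
>    - Take a fresh individual $u_i$ and guess $\tau(u_i)$.
>    - Guess $\Sigma$-assertions that mention $u_i$ and otherwise only members of $K$ or $u_{i-1}$.
>    - Run CHECK, and then discard $u_{i-1}$ if $i>1$.
> 3. Return "yes" iff $\vec c\in\mathsf{cert}(q,\mathcal T,\mathcal B[K])$.
>
> CHECK rejects unless $\mathcal B$ is deterministic, $\tau$ is closed for $\mathcal B$, and the assertions among the stored individuals, together with their $\tau$-values, are consistent with $\mathcal T$.

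**Theorem 4.6.** *For DL-Lite$^{\mathcal{HF}}$ TBoxes of width at most one, under the UNA and with $\Sigma$ part of the input, EXIST is PSpace-complete for both instance queries and UCQs.*

*Proof.* (MEMBERSHIP) If Algorithm 1 accepts, then $\mathcal B$ is consistent by Corollary 4.4 and entails $\mathcal B[K]$. So the guessed assertions form an explanation. Conversely, the algorithm accepts when it guesses the explanation of Proposition 4.5 and takes $\tau$ to be the types in the final ABox.

It remains to implement the algorithm in polynomial space. To check determinism, record which named successors each stored individual has received. Closure of $\tau$ is checked for each individual and each assertion when it is introduced.

To obtain $\mathcal B[K]$, maintain a directed graph on a source vertex and the pairs $(a,C)$ with $a$ stored. Add arcs from the source to initial pairs, and arcs for the steps between individuals, as they become available. Before discarding an individual, close the graph transitively and delete the pairs of that individual. No later assertion mentions it, so reachability among the remaining vertices is preserved. By Lemma 4.2, the final graph gives the exact types on $K$.

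The remaining tests are in PSpace by Corollary 4.4. Names of discarded individuals can be reused in memory. Savitch's theorem gives the bound.

(HARDNESS) Deciding whether a nondeterministic finite automaton $N$ over $\{0,1\}$ rejects some word is PSpace-complete (Meyer & Stockmeyer, 1972). By prefixing, we may assume that every rejected word begins with $00$. Let $\mathcal R_N$ be the rule TBox with roles $f_0,f_1$ and the axioms
$$\begin{array}{ll}\mathsf{Reach}\sqsubseteq\exists f_b.\mathsf{Reach}&\text{for }b\in\{0,1\},\\ Q_s\sqsubseteq\exists f_b.Q_{s'}&\text{for each transition }(s,b,s'),\\ Q_s\sqsubseteq\neg\mathsf{End}&\text{for each accepting state }s.\end{array}$$
It is coherent: one element with loops can satisfy all concepts except $\mathsf{End}$, and an isolated element can satisfy $\mathsf{End}$. With $s_0$ the initial state, consider
$$\mathcal P_N=\langle\mathcal R_N^\dagger,\ \{\mathsf{Reach}(o),Q_{s_0}(o),\mathsf{End}(c)\},\ \mathsf{Reach}(x),\ c,\ \{f_0,f_1\}\rangle.$$
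Its TBox has width one. By Proposition 3.1, we may reason with $\mathcal R_N$.

Suppose that $N$ rejects $w$. A path from $o$ to $c$ that spells $w$ and has fresh inner individuals entails $\mathsf{Reach}(c)$. For consistency, embed it in the full binary tree rooted at $o$. Let $\mathsf{Reach}$ hold everywhere, $\mathsf{End}$ only at $w$, and $Q_s$ at the words on which $N$ can reach $s$.

Conversely, take an explanation and a model of the extended ontology. Restricting $\mathsf{Reach}$ to the elements reachable from $o$ preserves the model. So $c$ is reachable from $o$ along some word $w$. By functionality, $c$ belongs to $Q_s$ for every state $s$ that $N$ can reach on $w$. Since $\mathsf{End}(c)$ holds, $N$ rejects $w$. ∎

### 4.4 Deciding Necessity and Relevance

**Theorem 4.7.** *In the setting of Theorem 4.6, NEC, $\subseteq$-NEC, REL, and $\subseteq$-REL are PSpace-complete. The problems $\le$-NEC and $\le$-REL are decidable.*

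*Proof.* (MEMBERSHIP) The reductions of Proposition 2.1 preserve the width, which settles NEC, $\subseteq$-NEC, and REL. For the cardinality order, first decide EXIST. If an explanation exists, inspect the $\Sigma$-ABoxes in order of size, up to renaming of individuals outside $\mathcal P$ and $\alpha$, until all smallest explanations have been found.

By monotonicity, $\alpha$ is $\subseteq$-relevant iff there is an explanation $\mathcal E\ni\alpha$ such that $\mathcal E\setminus\{\alpha\}$ is not an explanation. By Proposition 4.5, we may assume that $\mathcal E$ satisfies (a) and (b). We extend Algorithm 1 to verify that $\alpha\in\mathcal E$ and that $\mathcal B^-=\mathcal A\cup(\mathcal E\setminus\{\alpha\})$ does not yield the answer.

Let $r\ge2$ bound the number of terms in each CQ of $q$. Allow at most $n$ assertions linking $K$ to the $u_i$. Store the last $r$ individuals introduced, and keep $u_j$ permanently if $|i-j|<r$ for some $u_i$ linked to $K$. This takes polynomial space. It ensures that every set of at most $r$ individuals that is connected by assertions is stored in full at some time.

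Substitute $\vec c$ for the answer variables. Guess one connected component of each CQ, and a second assignment $\tau^-$ that is checked to be closed for $\mathcal B^-$. In each call of CHECK, also require that the stored part of $\mathcal B^-$, together with its $\tau^-$-values, entails none of the chosen components.

If $\mathcal B^-$ does not yield the answer, then each CQ has a component without a match in $\mathcal U_{\mathcal B^-}$, and the tests succeed with $\tau^-=\mathsf{tp}_{\mathcal B^-}$. Conversely, suppose that a chosen component has a match. Its nodes start in a connected set $J$ of at most $r$ individuals. By Lemma 4.3, $\mathcal B^-[J]$ entails the component, so the test fails when $J$ is stored.

(HARDNESS) Use $\mathcal P_N$ with $\alpha=f_0(o,o')$ for a new individual $o'$. If $N$ rejects no word, there is no explanation, so $\alpha$ is necessary and not relevant.

If $N$ rejects $w$, the path explanation can avoid $o'$, so $\alpha$ is not necessary. Since $w$ begins with $00$, the path can instead use $o'$ as its second vertex. Removing $\alpha$ then destroys the entailment, because $o$ can be given a binary tree of successors disjoint from the rest of the path. So $\alpha$ is $\subseteq$-relevant. ∎

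## 5. Undecidability for Width Two

At width two, a rule can require several pieces of information to meet at one element. We use this to make every explanation simulate a computation.

### 5.1 Simulating Queue Machines

A *queue machine* $M$ has a finite alphabet, finite disjoint sets of *reading* and *writing* states, and one further state $s_{\mathrm{acc}}$. Its initial state $s_0$ is a reading state. A configuration consists of a state and a word, the queue.

- In a reading state $s$, the machine removes the first letter $a$ and enters state $\delta(s,a)$. It blocks if the queue is empty.
- In a writing state $s$ with $\delta(s)=(a,s')$, it appends $a$ and enters $s'$.

The machine *accepts* a non-empty word $w$ if its run from $(s_0,w)$ reaches $s_{\mathrm{acc}}$. There is a fixed queue machine whose accepted language is $\Sigma^0_1$-complete: it keeps the configuration of a universal Turing machine in the queue and rotates it once per step (cf. Shepherdson & Sturgis, 1963).

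The rule TBox $\mathcal R_M$ has two roles, $f$ and $g$. For each reading state $s$ and letter $a$, with $s'=\delta(s,a)$, it contains
$$\mathsf{Rd}\sqcap S_s\sqcap\mathsf{Let}_a\sqsubseteq\exists f.\mathsf{Rd},\qquad\mathsf{Rd}\sqcap S_s\sqcap\mathsf{Let}_a\sqsubseteq\exists g.X_{s'}.\tag{R}$$
For each writing state $s$ with $\delta(s)=(a,s')$, it contains
$$\mathsf{Wr}\sqcap S_s\sqsubseteq\exists f.\mathsf{Wr},\qquad\mathsf{Wr}\sqcap S_s\sqsubseteq\exists f.\mathsf{Let}_a,\qquad\mathsf{Wr}\sqcap S_s\sqsubseteq\exists g.Y_{s'}.\tag{W}$$
For each state $s$, it contains
$$X_s\sqsubseteq\exists f.S_s,\qquad Y_s\sqsubseteq\exists g.S_s.\tag{T}$$
Finally, it declares the concepts within each of three families pairwise disjoint: the $\mathsf{Let}_a$, the $S_s$ for reading states, and the $S_s$ for writing states.

This TBox is coherent. A single element with loops can satisfy $X_s$, $Y_s$, and $S_s$, and no other concept triggers a rule on its own. For $w=a_1\cdots a_m$, let
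$$\mathcal A_w=\{f(p_k,p_{k+1})\mid 1\le k<m\}\cup\{\mathsf{Let}_{a_k}(p_k)\mid1\le k\le m\}\cup\{\mathsf{Rd}(p_1),\mathsf{Wr}(p_m),S_{s_0}(p_1)\}.$$

Intuitively, the $f$-chain from $p_1$ holds every letter that ever enters the queue. The concepts $\mathsf{Rd}$ and $\mathsf{Wr}$ mark the cells reached by its front and its rear. A fact $S_s(d)$, which we call a *token*, delivers the state to an element $d$. An explanation is free to send the next token anywhere. However, the token has no effect at an element that the relevant marker has not reached. At a cell that the marker has already passed, it repeats or contradicts an earlier token. Only the correct cell allows the derivation to continue.

**Proposition 5.1.** *The QAP $\langle\mathcal R_M,\mathcal A_w,S_{s_{\mathrm{acc}}}(x),p_1,\{f,g\}\rangle$ has an explanation iff $M$ accepts $w$.*

*Proof.* Let $a_1a_2\cdots$ be $w$ followed by all letters written in the run on $w$. After $t$ steps, the configuration is $(s_t,a_{i_t}\cdots a_{j_t})$, where $i_0=1$, $j_0=m$, and $i_t\le j_t+1$. A reading step increments $i_t$, and a writing step increments $j_t$.

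($\Leftarrow$) Suppose that $M$ accepts after $n$ steps. Let $d_t=p_{i_t}$ if $s_t$ reads, let $d_t=p_{j_t}$ if $s_t$ writes, and let $d_n=p_1$. Using fresh individuals $u_k$, and $p_k$ for $k>m$, let $\mathcal E$ consist of

- $f(p_k,p_{k+1})$ and $g(p_k,u_k)$, for $1\le k\le j_n$;
- $f(u_{i_t},d_{t+1})$, for each $t<n$ such that $s_t$ reads;
- $g(u_{j_t},d_{t+1})$, for each $t<n$ such that $s_t$ writes.

Different reading steps have different $i_t$, and different writing steps have different $j_t$. So these assertions respect functionality.

By induction on $t\le n$, the extended ontology entails $\mathsf{Rd}(p_{i_t})$, $\mathsf{Wr}(p_{j_t})$, $S_{s_t}(d_t)$, and $\mathsf{Let}_{a_k}(p_k)$ for $k\le j_t$. The induction step passes through $X_{s_{t+1}}(u_{i_t})$ if $s_t$ reads, and through $Y_{s_{t+1}}(u_{j_t})$ if it writes. In particular, $S_{s_{\mathrm{acc}}}(p_1)$ is entailed.

The facts just listed, together with $\mathcal A_w\cup\mathcal E$, form a model. Each $p_k$ has at most one letter, one reading token, and one writing token, and every satisfied rule body belongs to a step of the run. Hence $\mathcal E$ is an explanation.

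($\Rightarrow$) Let $\mathcal E$ be an explanation and $\mathcal I$ a model of $\langle\mathcal R_M,\mathcal A_w\cup\mathcal E\rangle$. As in Proposition 3.1, we may assume that $f$ and $g$ are total functions. For every $k\ge1$, write $p_k$ for the element $f^{k-1}(p_1^{\mathcal I})$. These elements need not be distinct.

Let $D$ be the least set of concept facts over the domain of $\mathcal I$ that contains those of $\mathcal A_w$ and is closed under the rules. Here a rule with head $\exists F.A$, whose body holds at $d$, contributes $A(F(d))$. All facts of $D$ hold in $\mathcal I$, so $D$ respects the disjointness axioms. Since $\mathcal E$ contains only role assertions, $D$ together with $f$ and $g$ is again a model. Hence $S_{s_{\mathrm{acc}}}(p_1)\in D$.

Put $d_0=p_1$. For each step $t$ performed by the run, put $d_{t+1}=f(g(p_{i_t}))$ if $s_t$ reads, and $d_{t+1}=g(g(p_{j_t}))$ if it writes. For each time $t$ reached by the run, let $D_t$ consist of

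- $\mathsf{Rd}(p_k)$ for $k\le i_t$, $\mathsf{Wr}(p_k)$ for $m\le k\le j_t$, and $\mathsf{Let}_{a_k}(p_k)$ for $k\le j_t$;
- the tokens $S_{s_r}(d_r)$ for $r\le t$;
- for each $r<t$, the fact $X_{s_{r+1}}(g(p_{i_r}))$ if $s_r$ reads, and $Y_{s_{r+1}}(g(p_{j_r}))$ if it writes.

Call such a time $t$ *faithful* if $D_t\subseteq D$ and, for every $r<t$, we have $d_r=p_{i_r}$ when $s_r$ reads and $d_r=p_{j_r}$ when it writes. Time $0$ is faithful.

CLAIM: *Let $t$ be faithful. If a rule instance has its body in $D_t$ but its conclusion outside $D_t$, then $t+1$ is faithful and the conclusion belongs to $D_{t+1}$.*

The set $D_t$ is closed under (T), so the instance comes from (R) or (W) and uses a token. Consider an *old* token $S_{s_r}(d_r)$, where $r<t$. If $s_r$ reads, the token lies at $p_{i_r}$, whose only letter in $D$ is $a_{i_r}$. If $s_r$ writes, it lies at $p_{j_r}$. In both cases, every instance using this token has its conclusion in $D_{r+1}\subseteq D_t$. Thus our instance uses $S_{s_t}(d_t)$, and this fact differs from every old token.

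Suppose that $s_t$ reads. Then $\mathsf{Rd}(d_t)\in D_t$, so $d_t\in\{p_1,\dots,p_{i_t}\}$. Each $p_k$ with $k<i_t$ carries an old reading token, and by disjointness it carries no other reading token. Therefore
$$d_t=p_{i_t}\notin\{p_1,\dots,p_{i_t-1}\}.$$
The element $d_t$ also carries a letter in $D_t$, so it belongs to $\{p_1,\dots,p_{j_t}\}$. It follows that $i_t\le j_t$, and by disjointness the letter is $a_{i_t}$. Hence $M$ performs another step. Applying (R) and then (T) gives $D_{t+1}\subseteq D$, and the conclusion of our instance lies in $D_{t+1}$.

Suppose that $s_t$ writes. Then $d_t\in\{p_m,\dots,p_{j_t}\}$. Each $p_k$ with $m\le k<j_t$ carries an old writing token, so $d_t=p_{j_t}$. Applying (W) and then (T) gives the same conclusion. This proves the claim.

By the claim, the union of the sets $D_t$ over faithful $t$ is closed under the rules, and so it equals $D$. It contains $S_{s_{\mathrm{acc}}}(p_1)$, so the run reaches $s_{\mathrm{acc}}$. ∎

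### 5.2 Existence of Explanations

**Theorem 5.2.** *For DL-Lite$^{\mathcal{HF}}$ TBoxes of width at most two and restricted signatures, EXIST is $\Sigma^0_1$-complete. Hardness holds for an instance query and a signature of two roles, in each of the following settings:*

1. *the TBox, query, tuple, and signature are fixed, and only the ABox varies;*
2. *the TBox varies, and the ABox is a single concept assertion.*

*Proof.* (MEMBERSHIP) This is Proposition 2.2.

(HARDNESS) For the first setting, fix a machine $M$ with a $\Sigma^0_1$-complete language. By Proposition 3.1, we may replace $\mathcal R_M$ by $\mathcal R_M^\dagger$ in Proposition 5.1.

For the second, given $w$, let $M_w$ remove a one-letter input $a$, write $w$, and continue as $M$. The ABox $\mathcal A_a$ consists of four concept assertions about $p_1$. Replace them by $O(p_1)$, for a fresh non-abducible concept $O$, and add inclusions from $O$ to the four concepts. This does not change the explanations. ∎

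### 5.3 Deciding Necessity and Relevance

**Theorem 5.3.** *For DL-Lite$^{\mathcal{HF}}$ TBoxes of width at most two and restricted signatures, all three variants of REL are $\Sigma^0_1$-complete, and all three variants of NEC are $\Pi^0_1$-complete. Hardness holds for an instance query when only the ABox varies.*

*Proof.* Membership is again Proposition 2.2. For hardness, extend $\mathcal R_M$ with a fresh functional role $e$ and the rule
$$S_{s_{\mathrm{acc}}}\sqcap\mathsf{Go}\sqsubseteq\exists e.\mathsf{Goal}.$$
The TBox remains coherent. Add $e(p_1,p_1)$ to $\mathcal A_w$, make $\mathsf{Go}$ abducible, and use the query $\mathsf{Goal}(x)$.

Let $\mathcal E$ be an ABox over $\{f,g,\mathsf{Go}\}$ with role assertions $\mathcal E_0$. Every model of $\langle\mathcal R_M,\mathcal A_w\cup\mathcal E_0\rangle$ expands to a model of the new ontology with $\mathcal E$: interpret $e$ as the identity, $\mathsf{Go}$ exactly as asserted in $\mathcal E$, and $\mathsf{Goal}$ as $S_{s_{\mathrm{acc}}}\cap\mathsf{Go}$. It follows that $\mathcal E$ is an explanation iff it contains $\mathsf{Go}(p_1)$ and $\mathcal E_0$ is an explanation for the QAP of Proposition 5.1.

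So, in each variant, $\mathsf{Go}(p_1)$ is relevant iff $M$ accepts $w$. For an individual $b\ne p_1$, the assertion $\mathsf{Go}(b)$ can be removed from any explanation. In each variant, it is therefore necessary iff there is no explanation. Proposition 3.1 transfers both reductions to width two. ∎

## 6. Discussion

### 6.1 Query Emptiness

An instance query is *non-empty* for $\mathcal T$ and $\Sigma$ if it has a certain answer over some $\Sigma$-ABox consistent with $\mathcal T$. Calvanese et al. (2013) reduce non-emptiness to EXIST and point out that upper bounds need not transfer back. The gap can in fact be as large as undecidability.

**Corollary 6.1.** *For instance queries and restricted signatures, EXIST is undecidable in $\mathcal{EL}_\bot$ with two functional roles. For this logic, there is no computable reduction from EXIST to query non-emptiness.*

*Proof.* The TBox $\mathcal R_M$ belongs to this logic, so Proposition 5.1 gives the first claim. Instance query emptiness is decidable in exponential time for the larger logic Horn-$\mathcal{ALCIF}$ (Baader et al., 2016). ∎

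The difference lies in the ABox. A witness to non-emptiness can be unravelled into a tree, which duplicates its assertions. An explanation cannot duplicate a non-abducible assertion of $\mathcal A$. In our reduction, this forces both ends of the queue to travel along the same chain.

### 6.2 Inverse Functionality

Width counts functional and inverse functional super-roles together. Bounding the two kinds separately would not give decidability.

**Proposition 6.2.** *Theorem 5.2 also holds for TBoxes of width two in which no role has two functional super-roles.*

*Proof.* Using fresh concepts, split each rule into inclusions $A\sqcap A'\sqsubseteq B$ and one rule with a single conjunct. Translate the latter as in Section 3. Following Artale et al. (2009), replace each $A\sqcap A'\sqsubseteq B$ by these axioms over fresh roles:
$$\begin{array}{lll}A\sqsubseteq\exists U_1,\quad A'\sqsubseteq\exists U_2,&U_1\sqsubseteq V,\quad U_2\sqsubseteq V,&(\mathsf{funct}\ V),\\ \exists U_1^-\sqsubseteq\exists U_3^-,\quad\exists U_3\sqsubseteq B,\quad&U_2\sqsubseteq W,\quad U_3\sqsubseteq W,\quad&(\mathsf{funct}\ W^-).\end{array}$$
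The resulting TBox has the required form. For $d\in A\cap A'$, its $U_1$- and $U_2$-successors coincide, and their $U_3$-predecessor must be $d$. Hence $d\in B$.

Conversely, take a model of the rule TBox in which all atomic concepts are non-empty, and interpret each fresh concept as the corresponding intersection. For each rule, add an element that belongs exactly to its fresh concepts and has the successor required by its head. For each inclusion $A\sqcap A'\sqsubseteq B$, choose $z\in B$. Let $U_1$ and $U_2$ be the identities on $A$ and $A'$, and put
$$U_3=\{(d,d)\mid d\in A\cap A'\}\cup\{(z,d)\mid d\in A\setminus A'\}.$$
With $V=U_1\cup U_2$ and $W=U_2\cup U_3$, all the axioms hold. So this translation also satisfies Proposition 3.1, and the proof of Theorem 5.2 applies. ∎

## 7. Related Work

The framework and the decision problems are those of Calvanese et al. (2013). Their results also show that EXIST remains decidable at every width if all predicates are abducible, since it then reduces to consistency checking. Du, Wang, and Shen (2014) study abduction for first-order rewritable ontologies. Ceylan, Lukasiewicz, Malizia, Molinaro, and Vaicenavičius (2020) treat existential rules, with explanations drawn from a given finite set of facts. More recently, Haak, Koopmann, Mahmood, and Turhan (2026) consider abduction under repair semantics, and Comer and Tannen (2026) consider missing answers to database queries with negation and recursion.

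The closest work is that of Koopmann (2021), who allows fresh individuals under a signature restriction. He shows that the existence of an explanation made of atomic assertions is ExpTime-complete for $\mathcal{EL}_\bot$, coNExpTime-complete for $\mathcal{ALCI}$, and undecidable for $\mathcal{ALCF}$. The last result comes from query emptiness, a route that Corollary 6.1 rules out for $\mathcal{EL}_\bot$ with functional roles. Gogacz et al. (2019) prove undecidability for a relative of query emptiness in $\mathcal{ELI}_\bot$, using closed predicates.

Calvanese, De Giacomo, Lembo, Lenzerini, and Rosati (2006) and Artale et al. (2009) used the propagation of concepts along functional roles to obtain lower bounds for deductive reasoning. Section 3 builds on their constructions. Our undecidability result is also close in spirit to that of Bonatti and Peron (2004) for logics combining nominals, counting, converse, and fixpoints. Our ontologies have neither nominals nor fixpoint operators. A non-abducible assertion plays the part of the former, and Horn entailment that of the latter.

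## 8. Conclusions

We have studied how the specialization of functional roles affects the explanation of negative query answers under signature restrictions. If each role has at most one functional or inverse functional super-role, then existence, relevance, and necessity are decidable under the UNA, and they are PSpace-complete for arbitrary and subset minimal explanations. If two such super-roles are allowed, all these problems become undecidable, already for a fixed TBox and instance query, although query answering remains decidable.

We have not determined the exact complexity of $\le$-REL and $\le$-NEC at width one, nor the data complexity at that width. Our boundary also concerns classes of TBoxes. Many individual TBoxes of width two have a decidable abduction problem, and it would be useful to find sufficient conditions for this.
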